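# Distortion risk measures of portfolios with symmetric marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symmetry lowers the worst-case distortion risk measure (DRM) of a single loss with known mean and variance. This study asks how much of that reduction a portfolio keeps when each asset is symmetric but the joint distribution need not be. Suppose that the means, variances and average correlation of the positions are known, and that each standard deviation is smaller than the sum of the others. We find a sharp correlation threshold up to which the portfolio loss can have *any* distribution with the given mean and variance, so that symmetry changes no risk bound. At every correlation we determine the worst-case semivariance, and the leading constant of worst-case VaR and CVaR as the confidence level tends to one. For $n\ge3$ positions with equal variances and a common correlation, these results hold with the full covariance matrix known, and the threshold is $1-n^2/(2(n-1)^2)$. For a general covariance matrix, we give a sufficient condition for symmetry to be redundant, and show that deciding whether worst-case CVaR equals its comonotonic bound is NP-hard. As a by-product, every centered square-integrable distribution is that of a sum of four uncorrelated symmetric random variables, while three do not always suffice.

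*Keywords:* Risk analysis; Distortion function; Marginal symmetry; Projection property; Moment uncertainty

## 1. Introduction

Risk bounds based on two moments are conservative, and shape information is a common way to tighten them. For a centered loss with standard deviation $s$ and a level $\alpha>1/2$, the worst-case conditional value-at-risk (CVaR) is $s\sqrt{\alpha/(1-\alpha)}$. If the loss is symmetric, it falls to $s/\sqrt{2(1-\alpha)}$, a saving of about 29% at regulatory levels. A portfolio inherits this saving when the whole vector of asset losses is symmetric. That assumption is much stronger than symmetry of each asset, because it also requires joint losses to mirror joint gains. Equity data often violate the latter requirement (Ang & Chen, 2002; Frattarolo, 2025).

This paper studies the weaker assumption. For a weight vector $w$ and a DRM $M_\phi$, the problem is

$$
\begin{aligned}
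\sup_X\quad & M_\phi(w^\top X)\\
\text{subject to}\quad & \mathbb E[X]=\mu,\quad \operatorname{Cov}(X)=\Sigma,\quad\text{each } X_i \text{ is symmetric about }\mu_i .
\end{aligned}\tag{1}
$$

We also consider the version in which only the diagonal of $\Sigma$ and the portfolio variance $w^\top\Sigma w$ are given.

Without the symmetry constraint, problem (1) is well understood. El Ghaoui et al. (2003) treat value-at-risk (VaR), Chen et al. (2011) treat CVaR, and Li (2018) treats spectral risk measures. General distortions are covered by Shao & Zhang (2023), Cai et al. (2025) and Pesenti et al. (2025). The passage from one asset to many is provided by the projection property of Popescu (2007): $w^\top X$ can have any distribution with the right mean and variance. Yu et al. (2009) prove the analogue for centrally symmetric vectors.

For a single symmetric loss, Shao & Zhang (2023) derive DRM bounds, and Liu et al. (2026) add Wasserstein and unimodality constraints. Li et al. (2018) bound the range value-at-risk of a sum of symmetric risks with arbitrary dependence. Bernard et al. (2017) combine fully known marginals with a constraint on the variance of the sum. For CVaR in problem (1), the available results give two upper bounds, one that discards symmetry and one that discards the correlations. To our knowledge, it has not been asked when either is tight.

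The closest probabilistic result is due to Rubin & Sellke (1986). They prove that every distribution with mean zero is that of a sum of two dependent symmetric random variables. Their theorem places no constraint on the covariance matrix of the summands, which is the central issue in (1). Kagan et al. (1999) study the different problem of the least variance needed to symmetrize a binary variable.

Our method is an explicit construction from independent copies of the target loss, indexed by a tree, together with a matching quadratic inequality. It yields two contributions.

1. With known variances and average correlation, and each standard deviation smaller than the sum of the others, we find exactly when the projection property survives marginal symmetry. We also compute the worst-case semivariance. It determines the worst-case CVaR at level $\alpha$ within a factor $\sqrt\alpha$ (Theorem 2.1).
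2. With a known covariance matrix, we give an explicit sufficient condition for the projection property (Theorem 2.2). We also characterize when the bound that discards the correlations is tight for CVaR, and show that deciding this is NP-hard (Theorem 2.3).

Section 2 presents these results and their corollaries. Section 3 gives numerical illustrations, and Section 4 concludes. Two technical proofs appear in the Appendices.

## 2. Main results

All random variables are square integrable. Our problems depend only on distributions, so we take the probability space to be atomless and enlarge it when needed. Write $x^\pm=\max\{\pm x,0\}$. Let $e_i$ be the unit vectors and $\mathbf 1$ the vector of ones. A random variable is *standardized* if it has mean 0 and variance 1.

A distortion function is a nondecreasing map $\phi:[0,1]\to[0,1]$, continuous at the endpoints, with $\phi(0)=0$ and $\phi(1)=1$. Its DRM is

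$$
M_\phi(L)=\int_0^\infty\big(1-\phi(F_L(x))\big)\,dx-\int_{-\infty}^0\phi(F_L(x))\,dx .
$$

Let $\mathcal C$ be the class of convex distortion functions with $\phi'\in L^2(0,1)$. For $\phi\in\mathcal C$ and $U$ uniform on $(0,1)$, the Hardy–Littlewood inequality gives

$$
M_\phi(L)=\int_0^1F_L^{-1}(u)\phi'(u)\,du=\max\{\mathbb E[L\xi]:\xi\overset d=\phi'(U)\}.\tag{2}
$$

Note that $\|\phi'\|_2^2=\|\phi'-1\|_2^2+1$. The choice $\phi'=1_{(\alpha,1)}/(1-\alpha)$ gives $\mathrm{CVaR}_\alpha$, and $\mathrm{VaR}_\alpha(L)=F_L^{-1}(\alpha)$.

We discard assets with zero weight or zero variance, and work with the centered positions $Y_i=w_i(X_i-\mu_i)$. Let $\Gamma$ be their covariance matrix and $S=\sum_iY_i$. Then $M_\phi(w^\top X)=w^\top\mu+M_\phi(S)$. Put

$$
\sigma_i^2=\Gamma_{ii},\qquad s^2=\mathbf 1^\top\Gamma\mathbf 1,\qquad D=\sum_i\sigma_i,\qquad
\bar\rho=\frac{s^2-\sum_i\sigma_i^2}{D^2-\sum_i\sigma_i^2}.
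$$

We assume $n\ge2$ and $s>0$. Given the $\sigma_i$, knowing $s$ is equivalent to knowing the average correlation $\bar\rho$.

**Definition 1.** $\mathcal M(\Gamma)$ is the family of vectors $Y$ with covariance matrix $\Gamma$ and $Y_i\overset d=-Y_i$ for every $i$. $\mathcal M(\sigma,s)$ is the family of vectors with $Y_i\overset d=-Y_i$ and $\operatorname{Var}(Y_i)=\sigma_i^2$ for every $i$, and $\operatorname{Var}(S)=s^2$.

**Definition 2.** Such a family has the *projection property* if every centered distribution with variance $s^2$ is the distribution of $S$ for some member of the family.

Under the projection property, every law-invariant functional of $S$ has the same supremum and infimum as it has without symmetry. For example, let $\phi$ be left-continuous, with a non-trivial convex envelope $\phi_*\in\mathcal C$. Theorem 2.1 of Shao & Zhang (2023) then gives

$$
\sup M_\phi(S)=s\,\|\phi_*'-1\|_2 .\tag{3}
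$$

### 2.1. A construction and an upper bound

Define $q(x)=x^2/(x^2+(1-x)^2)$. For $c\in\mathbb R^n$, write $q_i=q(c_i)$, $b=\sum_ic_i$, $Q=\sum_iq_i$, and

$$
K(c)=(1-Q)\,cc^\top+\sum_iq_i(c-e_i)(c-e_i)^\top .
$$

Direct calculation gives

$$
K_{ii}=2q_i(1-c_i)^2,\qquad K_{ij}=c_ic_j-q_ic_j-q_jc_i\ \ (i\ne j),\qquad \mathbf 1^\top K\mathbf 1=b^2(1-Q)+(1-b)^2Q.\tag{4}
$$

The construction starts from the classical fact that the difference of two independent copies of a variable is symmetric. Each asset takes a share of the target loss and subtracts an independent copy of that share. The subtracted copy is passed to the other assets, which treat it in the same way.

**Proposition 2.1 (Tree construction).** *Let $c\in\mathbb R^n$ satisfy $Q<1$, and let $Z$ be standardized. There is $Y\in\mathcal M(K(c))$ with*

$$
\sum_iY_i=b\sqrt{1-Q}\,Z+N,
$$

*where $N$ is centered and independent of $Z$. If $b=1$, then $N=0$.*

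**Proof.** Since $q(1)=1$, no $c_i$ equals 1. Put $\theta_i=c_i/(1-c_i)$, so that $q_i=\theta_i^2(1-q_i)$.

Consider the finite words over $\{1,\dots,n\}$ in which consecutive letters differ. Let $\ell(u)$ be the last letter of the word $u$, with $\ell(\varnothing)=0$ for the empty word. Set

$$
a_\varnothing=\sqrt{1-Q},\qquad a_{uj}=a_u\theta_j\quad(j\ne\ell(u)).
$$

We first show that $m_i:=\sum_{\ell(u)=i}a_u^2$ equals $q_i$. Let $m_i^{(k)}$ be the same sum over words of length at most $k$. Then $m_i^{(0)}=0$, and

$$
m_i^{(k+1)}=\theta_i^2\Big(1-Q+\sum_{j\ne i}m_j^{(k)}\Big),\qquad
q_i=\theta_i^2\Big(1-Q+\sum_{j\ne i}q_j\Big).
$$

Induction gives $m_i^{(k)}\le q_i$, so $m=\sum_im_i$ is finite. Passing to the limit and solving for $m_i$ gives $m_i=q_i(1-Q+m)$. Summing over $i$ yields $m=Q$, and hence $m_i=q_i$.

Let $(Z_u)$ be independent copies of $Z$, with $Z_\varnothing=Z$. Define

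$$
Y_j=c_j\sum_{u:\,\ell(u)\ne j}a_u\,(Z_u-Z_{uj}).\tag{5}
$$

For fixed $j$, the pairs $\{u,uj\}$ in this sum partition the set of words. Thus (5) is an $L^2$-convergent series of independent symmetric variables, and $Y_j$ is symmetric.

Since $-c_ja_u=(c_j-1)a_{uj}$, collecting the coefficient of each $Z_u$ gives

$$
Y=\sqrt{1-Q}\;c\,Z+\sum_{u\ne\varnothing}a_u\,(c-e_{\ell(u)})\,Z_u .
$$

Because $m_i=q_i$, the covariance matrix is $K(c)$. Summing the coordinates gives the stated formula, with $N=(b-1)\sum_{u\neq\varnothing}a_uZ_u$. □

**Remark 1.** For $n\geq 3$ and $c=\mathbf 1/n$, the coefficients in (5) are proportional to the unit current flow from the root of the $n$-regular tree to infinity. The ratio $\sum_i\operatorname{Var}(Y_i)/\operatorname{Var}(S)$ equals $2(n-1)/(n(n-2))$, which is twice the effective resistance of that tree. See Lyons & Peres (2016, Chapter 2) for these notions.

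For $c\in(0,1)^n$, define

$$
\Psi(c)=\frac12\sum_i\sigma_i^2\Big(\frac1{c_i}-\frac1{1-c_i}\Big).
$$

**Proposition 2.2 (Semivariance bound).** *Let $Y\in\mathcal M(\sigma,s)$, where some $\sigma_i$ may be zero. Then $\mathbb E(S^+)^2\le D^2/2$. Moreover, for every $c>0$ with $b<1$,*

$$
\mathbb E(S^+)^2\le b\,s^2+b(1-b)\Psi(c).\tag{6}
$$

**Proof.** Symmetry gives $\mathbb E(Y_i^\pm)^2=\sigma_i^2/2$. The first claim follows from $S^+\le\sum_iY_i^+$ and Minkowski's inequality.

Put $c_0=1-b$. We claim that, whenever $y_0+\dots+y_n=0$,

$$
\sum_{i=0}^n\frac{(y_i^+)^2}{c_i}\ \ge\ \sum_{i=0}^n\frac{(y_i^-)^2}{1-c_i}.\tag{7}
$$

Let $t=\sum_iy_i^+=\sum_iy_i^-$ and $m=\sum_{i:\,y_i\ge0}c_i>0$. By the Cauchy–Schwarz inequality, the left side is at least $t^2/m$. If $y_i<0$, then $1-c_i\ge m$. The right side is therefore at most $\sum_i(y_i^-)^2/m\le t^2/m$, which proves (7).

Apply (7) to $(-S,Y_1,\dots,Y_n)$ and take expectations:

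$$
\Psi(c)+\frac{\mathbb E(S^-)^2}{1-b}\ \ge\ \frac{\mathbb E(S^+)^2}{b}.
$$

Substituting $\mathbb E(S^-)^2=s^2-\mathbb E(S^+)^2$ gives (6). □

Let $Z^{(\alpha)}$ be the standardized two-point variable that equals $\sqrt{\alpha/(1-\alpha)}$ with probability $1-\alpha$. Its positive part has second moment $\alpha$. The projection property therefore forces $\sup\mathbb E(S^+)^2=s^2$. Apply (6) to $\lambda c$, where $c>0$ and $b=1$, divide by $1-\lambda$, and let $\lambda\uparrow1$. This shows that the projection property requires

$$
s^2\le D^2/2\qquad\text{and}\qquad s^2\le\Psi(c)\ \text{ for all }c>0\text{ with }b=1.\tag{8}
$$

### 2.2. DRM with known average correlation

In this section we assume

$$
2\max_i\sigma_i<D,\tag{9}
$$

which implies $n\ge3$. Define

$$
s_0^2=\inf_{c>0,\ b=1}\Psi(c),\qquad
s_1^2=\frac12\Big(D^2+\sum_i\sigma_i^2\Big),\qquad
\kappa^2=\inf_{c>0,\ b<1}\big\{b\,s^2+b(1-b)\Psi(c)\big\}.
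$$

The condition $s\ge s_1$ is equivalent to $\bar\rho\ge1/2$.

**Theorem 2.1 (Worst case under $\mathcal M(\sigma,s)$).** *Assume (9) and $0<s\le D$. Then $0<s_0<s_1$, and the following hold, with suprema taken over $\mathcal M(\sigma,s)$.*

*(i) The projection property holds if and only if $s\le s_0$.*

*(ii) $\sup\mathbb E(S^+)^2=\kappa^2$. Moreover,*

$$
\kappa=s\ \text{ if }s\le s_0,\qquad
\kappa<\min\{s,D/\sqrt2\}\ \text{ if }s_0<s<s_1,\qquad
\kappa=D/\sqrt2\ \text{ if }s\ge s_1 .
$$

*(iii) For every $\phi\in\mathcal C$,*

$$
\kappa\,\|\phi'-1\|_2\ \le\ \sup M_\phi(S)\ \le\ \kappa\,\|\phi'\|_2 .
$$

*In particular, $\kappa\sqrt\alpha\le\sqrt{1-\alpha}\,\sup\mathrm{CVaR}_\alpha(S)\le\kappa$ for $0<\alpha<1$. Also, $\sqrt{1-\alpha}\,\sup\mathrm{VaR}_\alpha(S)\to\kappa$ as $\alpha\uparrow1$.*

The proof uses a curve of vectors $c$ along which the construction has the prescribed variances. The curve is given explicitly in Appendix A, and it reduces the computation of $s_0$ and $\kappa$ to scalar equations.

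**Lemma 2.1.** *Under (9), there are $\gamma_0\in(0,1)$ and continuous maps $c(\gamma)\in(0,1)^n$ and $T(\gamma)>0$ on $(0,\gamma_0]$ with the following properties.*

*(a) $Q<1$ throughout, $b<1$ for $\gamma<\gamma_0$, and $b=1$ at $\gamma_0$.*

*(b) $TK_{ii}(c)=\sigma_i^2$ for all $i$, and $\Psi(c)=T(b-Q)$.*

*(c) $V(\gamma):=T\,[\,b^2(1-Q)+(1-b)^2Q\,]$ tends to $s_1^2$ as $\gamma\downarrow0$.*

*If all the $\sigma_i$ are equal, then $c(\gamma)=\gamma\mathbf 1$ and $\gamma_0=1/n$.*

**Proof of Theorem 2.1.** Write $Y^c$ for the vector of Proposition 2.1. Put $t^2=V(\gamma_0)$, so that $t^2=T(1-Q)=\Psi(c(\gamma_0))>0$. In each of three cases, we find a number $k\ge\kappa$ with the following property:

($\ast$) For every standardized $Z$, some $Y\in\mathcal M(\sigma,s)$ has $S=kZ+N$, with $N$ centered and independent of $Z$.

*Case 1: $s\le t$.* By (9), there is a closed planar polygon with side lengths $\sigma_i$. Take the inner products of its side vectors with a standard planar Gaussian vector, independent of everything else. This gives a Gaussian vector $G$ with variances $\sigma_i^2$ and $\sum_iG_i=0$. With $c$ and $T$ evaluated at $\gamma_0$, set

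$$
Y=\frac st\sqrt T\,Y^c+\sqrt{1-s^2/t^2}\;G .
$$

Then $Y\in\mathcal M(\sigma,s)$ and $S=sZ$. The projection property holds, and so does ($\ast$) with $k=s$. Using $\lambda c(\gamma_0)$ with $\lambda\uparrow1$ in the definition of $\kappa$ gives $\kappa\le s$.

Now apply (8) with $s=t$. It gives $t^2\le D^2/2<s_1^2$ and $t^2\le s_0^2$. Since also $t^2=\Psi(c(\gamma_0))\ge s_0^2$, we have $t=s_0$.

*Case 2: $s_0<s<s_1$.* By continuity and Lemma 2.1(c), there is $\gamma<\gamma_0$ with $V(\gamma)=s^2$. By (4), $Y=\sqrt T\,Y^{c}$ belongs to $\mathcal M(\sigma,s)$. It satisfies ($\ast$) with

$$
k^2=Tb^2(1-Q)=s^2-T(1-b)^2Q<s^2 .\tag{10}
$$

At the same vector $c$, Lemma 2.1(b) gives

$$
bs^2+b(1-b)\Psi(c)=Tb\,\big[\,b^2(1-Q)+(1-b)^2Q+(1-b)(b-Q)\big]=Tb^2(1-Q).
$$

Hence $\kappa\le k$.

*Case 3: $s\ge s_1$.* Here $r=2\bar\rho-1$ lies in $[0,1]$. Take a vector $W$, independent of $Z$, as follows. With probability $r$, all its coordinates equal one copy of $Z$. Otherwise they are independent copies of $Z$.

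Set $Y_i=\sigma_i(Z-W_i)/\sqrt2$. These variables are symmetric, with variances $\sigma_i^2$ and common correlation $(1+r)/2=\bar\rho$. Thus ($\ast$) holds with $k=D/\sqrt2<s$. For $c_i=\varepsilon\sigma_i$ and $\varepsilon\downarrow0$, we have

$$
bs^2+b(1-b)\Psi(c)=\frac{D^2}2+\varepsilon D\,(s^2-s_1^2)+O(\varepsilon^2).\tag{11}
$$

Hence $\kappa\le k$. Expansion (11) is valid for every $s$, so it also shows that $\kappa<D/\sqrt2$ when $s<s_1$.

*Parts (i) and (ii).* Take $Z=Z^{(\alpha)}$ in ($\ast$). Conditional Jensen's inequality gives $\mathbb E(S^+)^2\ge k^2\alpha$. Together with Proposition 2.2, this yields

$$
k^2\le\sup\mathbb E(S^+)^2\le\kappa^2\le k^2 .
$$

So $k=\kappa$, which proves (ii). In Cases 2 and 3 we have $\kappa<s$, so the projection property fails. This proves (i).

*Part (iii).* Since $\phi'\ge0$, (2) and the Cauchy–Schwarz inequality give $M_\phi(S)\le\|S^+\|_2\|\phi'\|_2\le\kappa\|\phi'\|_2$.

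The lower bound is immediate if $\phi'=1$. Otherwise, take $Z=(\phi'(U)-1)/\|\phi'-1\|_2$ in ($\ast$), and $\xi=1+\|\phi'-1\|_2Z$ in (2). Then $M_\phi(S)\ge\mathbb E[S\xi]=\kappa\|\phi'-1\|_2$.

For VaR, the upper bound follows from $\mathrm{VaR}_\alpha\le\mathrm{CVaR}_\alpha$. Fix $\delta>0$, and choose $L>0$ with $s^2/L^2<\delta/(1+\delta)$. For $\alpha$ near 1, put $p=(1+\delta)(1-\alpha)$ and take $Z=Z^{(1-p)}$ in ($\ast$). Since $\operatorname{Var}(N)\le s^2$, Chebyshev's inequality gives

$$
\mathbb P\Big(S\ge\kappa\sqrt{(1-p)/p}-L\Big)\ \ge\ p\,\mathbb P(N\ge-L)\ >\ 1-\alpha .
$$

Thus $\mathrm{VaR}_\alpha(S)\ge\kappa\sqrt{(1-p)/p}-L$. Multiply by $\sqrt{1-\alpha}$, let $\alpha\uparrow1$, and then let $\delta\downarrow0$. □

**Remark 2.** Compare (iii) with (3). Marginal symmetry never reduces the worst case of a DRM with $\phi\in\mathcal C$ by a fraction larger than $1-\kappa/s$. CVaR approaches this fraction as $\alpha\uparrow1$. For the semivariance there are three regimes: symmetry is redundant when $s\le s_0$, the correlation is redundant when $\bar\rho\ge1/2$, and both matter in between.

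**Remark 3.** If $2\sigma_1>D$, the projection property always fails. Indeed, take $c_1=1-\delta$ and $c_j=\delta\sigma_j/(D-\sigma_1)$ for $j>1$. Then $\Psi(c)=((D-\sigma_1)^2-\sigma_1^2)/(2\delta)+O(1)$ tends to $-\infty$, which contradicts (8).

### 2.3. DRM with known covariance matrix

We return to problem (1). The vector $\beta=\Gamma\mathbf 1/s^2$ lists the shares of the positions in the portfolio variance. Its entries sum to one and may be negative.

**Theorem 2.2 (Projection property of $\mathcal M(\Gamma)$).** *Let $Q=\sum_iq(\beta_i)<1$, and suppose that*

$$
(1-Q)\,\Gamma\succeq s^2K(\beta).\tag{12}
$$

*Then $\mathcal M(\Gamma)$ has the projection property. Condition (12) holds in particular if*

$$
(1-Q)\,\Gamma\succeq s^2\operatorname{diag}\big(q(\beta_1),\dots,q(\beta_n)\big).\tag{13}
$$

**Proof.** Put $T=s^2/(1-Q)$ and $\Delta=\Gamma-TK(\beta)\succeq0$. By (4), $\mathbf 1^\top\Delta\mathbf 1=0$. Let $G$ be a centered Gaussian vector with covariance $\Delta$, independent of $Y^\beta$. Its coordinates sum to zero almost surely. Hence $Y=\sqrt T\,Y^\beta+G$ belongs to $\mathcal M(\Gamma)$, and $S=sZ$ for any prescribed standardized $Z$.

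For the last claim, let $\Pi=I-\beta\mathbf 1^\top$. Then $\Pi\Gamma\Pi^\top=\Gamma-s^2\beta\beta^\top$ and $\Pi e_i=e_i-\beta$. Multiplying (13) by $\Pi$ on the left and $\Pi^\top$ on the right gives (12). □

At the other extreme, Proposition 2.2 gives the bound $\mathrm{CVaR}_\alpha(S)\le D/\sqrt{2(1-\alpha)}$. For $\alpha>1/2$, this is the sum of the worst cases of the individual positions, and comonotonic positions attain it when the correlations are unconstrained. The next theorem identifies the covariance matrices for which it remains exact.

**Theorem 2.3 (Tightness of the comonotonic bound).** *Let $\alpha\in(1/2,1)$, and let $R$ be the correlation matrix of $\Gamma$. The equality*

$$
\sup_{Y\in\mathcal M(\Gamma)}\mathrm{CVaR}_\alpha(S)=\frac D{\sqrt{2(1-\alpha)}}\tag{14}
$$

*holds if and only if there are events $B_1,\dots,B_n$ with*

$$
\mathbb P(B_i\cap B_j)=(1-\alpha)(2R_{ij}-1)\ \text{ for all }i,j,\qquad \mathbb P\Big(\bigcup_iB_i\Big)\le\alpha.\tag{15}
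$$

*For each fixed rational $\alpha\in(1/2,1)$, it is NP-hard to decide (14), given a rational correlation matrix $\Gamma=R$ of arbitrary dimension.*

The proof is in Appendix B. Condition (15) forces every correlation to be at least $1/2$. It also makes $2R-\mathbf 1\mathbf 1^\top$ a tail-dependence matrix. Janßen et al. (2023) use the cut cone to prove that recognizing such matrices is NP-complete, and our reduction follows their idea.

### 2.4. Some corollaries

**Corollary 2.1 (Constant correlation).** *Let $n\ge3$, $\Gamma_{ii}=\sigma^2$, and $\Gamma_{ij}=\rho\sigma^2$ for $i\neq j$, where $-1/(n-1)<\rho\le1$. Then $\mathcal M(\Gamma)$ has the projection property if and only if*

$$
\rho\le\rho_n:=1-\frac{n^2}{2(n-1)^2}.
$$

*Parts (ii) and (iii) of Theorem 2.1 hold over $\mathcal M(\Gamma)$, with*

$$
\kappa^2=\begin{cases}
n\sigma^2\big(1+(n-1)\rho\big), & \rho\le\rho_n,\\[3pt]
\dfrac{n^2\sigma^2}2\Big[1-(n-1)\big(\sqrt{2(1-\rho)}-1\big)^2\Big], & \rho_n<\rho<\frac12,\\[6pt]
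\dfrac{n^2\sigma^2}2, & \rho\ge\frac12 .
\end{cases}
$$

*If $\rho\ge1/2$ and $\alpha\ge n/(n+1)$, the worst-case $\mathrm{CVaR}_\alpha$ is exactly $n\sigma/\sqrt{2(1-\alpha)}$.*

**Proof.** Permute the coordinates of a member of $\mathcal M(\sigma\mathbf 1,s)$ by an independent uniform permutation. The result belongs to $\mathcal M(\Gamma)$ and has the same sum. The two families therefore produce the same distributions of $S$, and Theorem 2.1 applies.

On the curve $c=\gamma\mathbf 1$, put $\theta=\gamma/(1-\gamma)\in(0,1/(n-1)]$. Then $q_i=\theta^2/(1+\theta^2)$, and (4) gives

$$
\frac{K_{ij}}{K_{ii}}=1-\frac{(1+\theta)^2}2,\qquad Tb^2(1-Q)=\frac{n^2\sigma^2}2\big(1-(n-1)\theta^2\big).
$$

The endpoint $\theta=1/(n-1)$ gives $\rho_n$. In the middle range, $\theta=\sqrt{2(1-\rho)}-1$, and (10) gives $\kappa$.

For the last claim, let each $B_i$ consist of a common event of probability $(2\rho-1)(1-\alpha)$ and a private event of probability $(2-2\rho)(1-\alpha)$, all disjoint. Their union has probability at most $n(1-\alpha)\le\alpha$, so (15) holds. □

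**Corollary 2.2 (Uncorrelated positions).** *If $\Gamma$ is diagonal and $\max_i\sigma_i^2/s^2\le1-1/\sqrt2$, then $\mathcal M(\Gamma)$ has the projection property. In particular, every centered square-integrable distribution is that of a sum of four uncorrelated symmetric random variables. On the other hand, $Z^{(0.99)}$ is not a sum of three such variables, whatever their variances.*

**Proof.** Here $\beta_i=\sigma_i^2/s^2$. For $0\le x\le1-1/\sqrt2$ we have $q(x)\le x/2$. Thus $Q\le1/2$ and $(1-Q)\beta_i\ge q(\beta_i)$, which is (13). Four equal variances satisfy the hypothesis.

For three uncorrelated symmetric summands, we may first subtract their means. Take $c_i=3/10$ in (6). Then $b=9/10$ and $\Psi(c)=20s^2/21$, so $\mathbb E(S^+)^2\le69s^2/70<0.99\,s^2$. □

One might hope to make the summands pairwise independent. The next result shows that no fixed number of such summands represents every distribution. Symmetry of all *pairs* of positions is never redundant.

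**Proposition 2.3 (Pairwise symmetry).** *If $(Y_i,Y_j)\overset d=-(Y_i,Y_j)$ for all $i,j$, then*

$$
\mathbb E(S^+)^2\le\frac{s^2D^2}{s^2+D^2}.
$$

*For uncorrelated positions, the right side is at most $ns^2/(n+1)$. Equality is attained when $n$ is odd and $\Gamma=I$.*

**Proof.** Let $H=\sum_i|Y_i|$, so that $H\ge|S|$ and $\|H\|_2\le D$. Pairwise symmetry gives $\mathbb E[Y_j|Y_i|]=0$ for all $i,j$, and hence $\mathbb E[SH]=0$. With $A=\mathbb E(S^+)^2\in(0,s^2)$, it follows that $\mathbb E[S^-H]=\mathbb E[S^+H]\ge A$.

Bessel's inequality for the orthogonal pair $S^+,S^-$ now gives

$$
D^2\ge\frac{A^2}A+\frac{A^2}{s^2-A}=\frac{As^2}{s^2-A},
$$

which is the bound. For uncorrelated positions, $D^2\le ns^2$.

For equality we use a standard family of pairwise independent signs. With probability $1/(n+1)$, let all the signs be $+1$. Otherwise, choose uniformly among the sign vectors with sum $-1$. Then $\mathbb E S=0$ and $\mathbb E S^2=n$. By exchangeability the signs are centered and uncorrelated, hence pairwise independent. Finally, $\mathbb E(S^+)^2=n^2/(n+1)$. □

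## 3. Applications and numerical illustrations

The ratio $\kappa/s$ compares the worst-case CVaR under marginal symmetry with the bound from moments alone, as $\alpha\uparrow1$. Symmetry of the whole vector would give the ratio $0.707$. Table 1 evaluates Corollary 2.1.

**Table 1.** The threshold $\rho_n$ and the ratio $\kappa/s$ for equal positions with common correlation $\rho$. An entry of 1 means that the projection property holds.

| $n$ | $\rho_n$ | $\rho=0$ | $\rho=0.3$ | $\rho=0.45$ | $\rho=0.7$ |
|---|---|---|---|---|---|
| 3 | −0.125 | 0.993 | 0.935 | 0.886 | 0.791 |
| 4 | 0.111 | 1 | 0.973 | 0.919 | 0.803 |
| 5 | 0.219 | 1 | 0.992 | 0.940 | 0.811 |
| 10 | 0.383 | 1 | 1 | 0.984 | 0.828 |
| 30 | 0.465 | 1 | 1 | 1 | 0.839 |
| 100 | 0.490 | 1 | 1 | 1 | 0.843 |

With ten equal positions and a common correlation of $0.3$, knowing that every asset is symmetric improves no worst-case or best-case DRM. As $n$ grows, the interval $(\rho_n,1/2)$ shrinks at rate $1/n$.

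For an example with unequal variances, take the five stocks in Table 2 of Shao & Zhang (2023). We use equal weights and the midpoints of the covariance intervals, and retain the variances and the average correlation. This gives $\bar\rho\approx0.48$ and $\kappa/s\approx0.92$.

The worst-case $\mathrm{CVaR}_{0.99}$ of the centered loss is $9.95\,s$ without symmetry, and $7.07\,s$ if the whole vector is symmetric. Under marginal symmetry, both bounds in Theorem 2.1(iii) round to $9.2\,s$. Most of the apparent saving thus comes from the assumption on the dependence structure.

## 4. Conclusions

We have studied what symmetry of individual assets contributes to moment bounds on portfolio risk. With known variances and average correlation, and under (9), it contributes nothing up to a sharp threshold. Beyond that threshold, the constant $\kappa$ gives the exact worst-case semivariance and the leading behavior of worst-case VaR and CVaR. For equal positions with constant correlation, the same conclusions hold with the full covariance matrix known.

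Two questions remain open. For a general covariance matrix, we have proved only that (12) is sufficient for the projection property. Above the threshold, Theorem 2.1 brackets the worst case of each $\phi\in\mathcal C$ but does not in general give its exact value.

## Appendix A. Proof of Lemma 2.1

On $(0,1)$, define

$$
h(x)=(1-x)\sqrt{q(x)}=\frac{x(1-x)}{\sqrt{1-2x(1-x)}} .
$$

This function is continuous, satisfies $h(x)=h(1-x)$, and is strictly increasing on $(0,1/2]$. Also, $h(x)/x\to1$ as $x\downarrow0$.

Order the positions so that $\sigma_1$ is largest. For $\gamma\in(0,1)$, put $c_1=\gamma$. For $j>1$, let $c_j\in(0,1/2]$ solve $h(c_j)=\sigma_jh(\gamma)/\sigma_1$. Set $T=\sigma_1^2/(2h(\gamma)^2)$. All these quantities are continuous in $\gamma$.

*Part (a).* As $\gamma\downarrow0$, we have $b\to0$. As $\gamma\uparrow1$,

$$
b-1=(1-\gamma)\Big(\frac{D-\sigma_1}{\sigma_1}-1+o(1)\Big),
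$$

which is eventually positive by (9). Let $\gamma_0$ be the first point at which $b=1$. If all the $\sigma_i$ are equal, then $c=\gamma\mathbf 1$ for $\gamma\le1/2$, so $\gamma_0=1/n$.

Fix $\gamma\le\gamma_0$. The ratio $q(x)/x$ is strictly increasing on $(0,1/2]$ and equals 1 at $x=1/2$.

- Suppose $c_1\le1/2$. Since $n\ge3$ and $b\le1$, some $c_i$ is less than $1/2$. Hence $Q<b\le1$.
- Suppose $c_1>1/2$. Then $\sum_{j>1}c_j\le1-c_1<1/2$, and this sum has at least two positive terms. Hence $\sum_{j>1}q_j<q(1-c_1)=1-q_1$.

In both cases $Q<1$.

*Part (b).* By (4), $TK_{ii}=2Th(c_i)^2=\sigma_i^2$. The identity

$$
h(x)^2\Big(\frac1x-\frac1{1-x}\Big)=\frac{x(1-x)(1-2x)}{x^2+(1-x)^2}=x-q(x)
$$

then gives $\Psi(c)=T(b-Q)$.

*Part (c).* As $\gamma\downarrow0$, every $c_i$ tends to 0. By (b), both $Tc_i^2$ and $Tq_i$ tend to $\sigma_i^2/2$. Thus $Tb^2\to D^2/2$ and $TQ\to\sum_i\sigma_i^2/2$, while $b$ and $Q$ tend to 0. Hence $V\to s_1^2$. □

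## Appendix B. Proof of Theorem 2.3

Write $p=1-\alpha$. By (2), $\mathrm{CVaR}_\alpha(L)=\max\{\mathbb E[L\mid A]:\mathbb P(A)=p\}$.

### B1. Sufficiency

Suppose (15) holds. Choose an event $A$ of probability $p$, disjoint from all the $B_i$, and set

$$
Y_i=\frac{\sigma_i}{\sqrt{2p}}\,(1_A-1_{B_i}).
$$

Each $Y_i$ is symmetric, and $\mathbb E[Y_iY_j]=\sigma_i\sigma_j\big(p+\mathbb P(B_i\cap B_j)\big)/(2p)=\Gamma_{ij}$. Since $\mathbb E[S\mid A]=D/\sqrt{2p}$, equality (14) follows.

### B2. Necessity

Suppose (14) holds. Take a sequence of vectors $Y\in\mathcal M(\Gamma)$ and events $A$ of probability $p$ along which $\mathbb E[S\mid A]\to D/\sqrt{2p}$. We suppress the index of the sequence.

Let $U_i=\sqrt{2p}\,Y_i/\sigma_i$, so that $\mathbb E(U_i^\pm)^2=p$. By the Cauchy–Schwarz inequality,

$$
\mathbb E[U_i1_A]\le\mathbb E[U_i^+1_A]\le p .
$$

Since $\sum_i\sigma_i\mathbb E[U_i1_A]\to pD$, we get $\mathbb E[U_i^+1_A]\to p$ for each $i$. Therefore

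$$
\|U_i^+-1_A\|_2^2=2p-2\,\mathbb E[U_i^+1_A]\to0 .
$$

The variables $U_i^-$ and $U_i^+$ have the same distribution. There is thus an event $B_i$ of probability $p$ with

$$
\mathbb E[U_i^-1_{B_i}]=p\,\mathrm{CVaR}_\alpha(U_i^+)\ge\mathbb E[U_i^+1_A].
$$

As above, $\|U_i^--1_{B_i}\|_2\to0$. Because $U_i^+U_i^-=0$, it follows that $\mathbb P(A\cap B_i)\to0$. Consequently,

$$
2pR_{ij}=\mathbb E[U_iU_j]=p+\mathbb P(B_i\cap B_j)+o(1),\qquad \mathbb P\Big(\bigcup_iB_i\Big)\le1-p+o(1).
$$

The distributions of $(1_{B_1},\dots,1_{B_n})$ lie in a compact simplex. Any limit point satisfies (15).

### B3. Hardness

A symmetric array $d$ belongs to the *cut cone* if

$$
d_{ij}=\sum_Ia_I\,|1_I(i)-1_I(j)|
$$

for some $a_I\ge0$, where $I$ ranges over the nonempty proper subsets of $\{1,\dots,n\}$. Deciding membership for rational $d$ is NP-complete (Avis & Deza, 1991). We may assume that $d$ is nonnegative with zero diagonal. Set

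$$
\varepsilon=\frac{\min\{p,\,1-2p\}}{1+\sum_{i<j}d_{ij}},\qquad R_{ij}=1-\frac{\varepsilon d_{ij}}{4p}.
$$

For this $R$, condition (15) reads

$$
\mathbb P(B_i)=p,\qquad\mathbb P(B_i\triangle B_j)=\varepsilon d_{ij},\qquad\mathbb P\Big(\bigcup_iB_i\Big)\le1-p .
$$

If such events exist, splitting the space into the atoms they generate shows that $d$ is in the cut cone.

Conversely, let $d$ be in the cut cone. By averaging, we may take $a_I=a_{I^c}$. Each $I$ separates at least one pair, so $m:=\sum_Ia_I\le\sum_{i<j}d_{ij}$. Choose disjoint events $E_I$ of probabilities $\varepsilon a_I$, and a further disjoint event $E$ of probability $p-\varepsilon m/2\geq 0$. Their total probability is $p+\varepsilon m/2\le1-p$. Since $\sum_{I\ni i}a_I=m/2$, the events $B_i=E\cup\bigcup_{I\ni i}E_I$ satisfy all three conditions.

Thus $d$ is in the cut cone exactly when (15) holds. In that case, B1 exhibits $R$ as a covariance matrix. The reduction therefore first tests, in polynomial time, whether $R$ is positive semidefinite. If it is, the reduction outputs $\Gamma=R$. Otherwise it outputs the $2\times2$ identity matrix, for which (15) fails. □
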